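# Beyond Monotone Losses: The Price of the Predictor Radius in Paid Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In paid logistic regression, a learner decides in each of $T$ rounds how much to spend on reducing the noise in a feature, and predicts with a weight vector of norm at most $S$. For unknown sub-Gaussian noise that larger payments remove in independent pieces, Kim, Jang and Yun (2026) proved regret $\widetilde O(S^{2/3}T^{2/3})$ and showed that the exponent of $T$ is optimal. We determine how far this bound can be improved. In every fixed dimension, the minimax regret is
$$\widetilde\Theta\big(\max\{T^{2/3},\,S^{2/5}T^{3/5}\}\big).$$
Thus the radius is free up to $S=T^{1/6}$, after which a new lower bound takes over. For bounded noise the maximum becomes a minimum, up to an additive $\sqrt{ST}$, so the regret at constant radius drops to $\widetilde\Theta(T^{3/5})$. Both results need the independence of the noise increments. Under convex ordering alone, which suffices for the earlier bound, the minimax regret is $\widetilde\Theta(S^{1/3}T^{2/3})$.

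## 1 Introduction

Confident predictions are expensive when they are wrong. Suppose a laboratory offers a cheap assay that is usually accurate but occasionally returns a wild value. A logistic model with large weights turns each such value into a large loss. To decide whether a better assay is worth its price, a clinic must estimate the frequency of events that it seldom sees.

We study this difficulty in the model of online logistic regression with paid noisy features of Kim et al. (2026). The learner repeatedly selects a payment and a linear predictor of norm at most $S$. It is charged the logistic loss on a noisy feature plus a multiple of the payment.

The model extends the squared-loss problem of Merlis et al. (2026). Kim et al. assume that lowering the payment adds independent noise. In fixed dimension, they obtain regret $\widetilde O(S\sqrt T)$ when the added noise is known and $\widetilde O(S^{2/3}T^{2/3})$ when it is unknown. Their lower bounds match in $T$ when the other parameters are constants. The dependence on $S$, a central question for logistic regression without payments (Hazan et al., 2014; Foster et al., 2018), is left undetermined.

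A natural guess is $S^{1/3}T^{2/3}$. A loss of size $S$ can occur with probability $1/S$, so each payment looks like a bandit arm with variance $S$. This guess is correct if we know only that cheaper measurements are noisier in convex order. Independent increments are more restrictive, however, because a sub-Gaussian vector cannot have many independent components that take large values. This raises the following question:

> *How much does additive degradation help a learner who does not know the noise, and how much of the dependence on the radius is unavoidable?*

**Contributions.** The table gives the answer for fixed dimension, unit payment weight and $S\le T$, ignoring logarithmic factors.

| Noise profile | Upper bound from Kim et al. | Minimax regret |
|---|---|---|
| Unknown, additive | $S^{2/3}T^{2/3}$ | $\max\{T^{2/3},S^{2/5}T^{3/5}\}$ |
| Unknown, additive, bounded | $S^{2/3}T^{2/3}$ | $\min\{T^{2/3},S^{2/5}T^{3/5}\}+\sqrt{ST}$ |
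| Unknown, convex ordered | $S^{2/3}T^{2/3}$ | $S^{1/3}T^{2/3}$ |
| Known increments | $S\sqrt T$ | $\sqrt{ST}$ |

- **A lower bound with a new exponent (Theorem 5).** Regret $\Omega(S^{2/5}T^{3/5})$ is unavoidable in one dimension, even if the best predictor for each payment is supplied for free. We also determine the dependence on the payment weight.
- **A matching algorithm (Theorem 4).** Under the original assumptions, we remove all polynomial dependence on $S$ from the $T^{2/3}$ term. The algorithm shares estimates of rare large losses across payments without knowing the noise.
- **The role of each assumption (Theorem 7).** The same algorithm attains the other rows of the table, and we prove matching lower bounds for them.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\rho(z)=\min\{z^2,|z|\}$. The letter $C$ denotes a universal constant that may change between lines, and $\lesssim,\gtrsim$ hide such constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$, and factors depending on $d$ when $d$ is fixed.

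## 2 Problem Setting

Let $\mathcal V=\{\nu\in\mathbb R^d:\|\nu\|\le S\}$ and $\mu(z)=1/(1+e^{-z})$. In round $t$, a hidden feature $X_t$ is drawn independently from an unknown distribution, and $Y_t\mid X_t\sim\mathrm{Bernoulli}(\mu(X_t^\top\theta^\star))$ for an unknown $\theta^\star\in\mathcal V$. Using only earlier rounds, the learner picks $c_t\in[0,1]$ and $\nu_t\in\mathcal V$. It then sees $\widehat X_t=X_t+N_t(c_t)$ and $Y_t$. The noise is a fresh mean-zero vector, independent of $(X_t,Y_t)$, whose law depends only on $c_t$.

With $\phi(m)=\log(1+e^{-m})$, define the margin and the population loss by
$$M(c,\nu)=(2Y-1)(X+N(c))^\top\nu,\qquad L(c,\nu)=\mathbb E\,\phi(M(c,\nu))+\lambda c .$$
Let $L^\star(c)=\min_{\nu\in\mathcal V} L(c,\nu)$ and $L^\star=\inf_cL^\star(c)$, so that $L^\star\le L(0,0)=\log2$. The gap and the regret are
$$\Delta(c,\nu)=L(c,\nu)-L^\star,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta(c_t,\nu_t).$$

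The following two assumptions are those of Kim et al. (2026).

**Assumption 1 (Sub-Gaussianity).** We have $\|\mathbb EX\|\le B$. For all $u$ and $c$, both $\mathbb Ee^{u^\top(X-\mathbb EX)}$ and $\mathbb Ee^{u^\top N(c)}$ are at most $e^{R^2\|u\|^2/2}$.

**Assumption 2 (Additive degradation).** Whenever $c\le b$, we have $N(c)\overset d=N(b)+\xi_{c,b}$ for a mean-zero *increment* $\xi_{c,b}$ independent of $(X,Y,N(b))$.

In the *known-profile* setting, the learner knows and can sample the increments, but need not know the law of $N(1)$. In the *unknown-profile* setting, it knows only that the assumptions hold.

Throughout, we take
$$B=R=1,\qquad 0<\lambda\le1,\qquad 1\le S\le T,\qquad T\ge10 .$$
For general $B$ and $R$, rescaling the features replaces $S$ by $S\max\{B,R\}$ in our upper bounds. For $\lambda>1$, payments above $1/\lambda$ can be discarded, and the upper bounds for $\lambda=1$ apply.

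### 2.1 Beyond Monotonicity: Structure of the Increments

Call a profile *convex ordered* if $\mathbb Ef(N(c))$ is nonincreasing in $c$ for every convex $f$. Call it *bounded* if $\|N(c)\|\le1$ almost surely for each $c$.

Assumption 2 implies convex ordering by Jensen's inequality, and the unknown-profile upper bound of Kim et al. needs only this consequence. We also use the following one, proved in Appendix B.

**Proposition 1 (Few increments are large).** *Suppose Assumptions 1 and 2 hold, and let $r,\alpha>0$. Let $[c_1,b_1],\dots,[c_m,b_m]$ be payment intervals with disjoint interiors. Suppose that for each $i$ some unit vector $e_i$ satisfies*
$$\mathbb P(e_i^\top\xi_{c_i,b_i}>r)\ge e^{-\alpha}.$$
*Then $m\le14d\alpha/r^2$. If the profile is bounded, then also $m\le7\sqrt d/r$.*

## 3 Online Logistic Regression with Unknown Noise Profile

We split the loss according to its size. Large losses need many observations to estimate, but we show that their means change at few payments. The algorithm therefore estimates them over longer windows.

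### 3.1 Multiscale decomposition of the loss

Fix an accuracy $\varepsilon\in[1/T,1/10]$ and set
$$\Lambda=10\log T,\qquad K=\lceil\lambda/\varepsilon\rceil,\qquad J=\lceil\log_2S\rceil,\qquad s_j=20\Lambda\,2^j .$$
Note that $J+1\le\Lambda$ and $2^J\le2S$. The payment grid is $\{0,1/K,\dots,1\}$. Define the convex function
$$\psi(m)=\begin{cases}0,&m\ge-1,\\ (m+1)^2/2,&-2\le m\le-1,\\ -m-3/2,&m\le-2.\end{cases}$$
The *tails* of the loss are $\psi_0=\phi$ and $\psi_j(m)=s_j\psi(m/s_j)$ for $j\ge1$. Their means are
$$\Psi_j(c,\nu)=\mathbb E\,\psi_j(M(c,\nu)).$$
For a convex ordered profile, each $\Psi_j$ is nonincreasing in $c$. The *bands* are $g_j=\psi_j-\psi_{j+1}$. Lemma 9 shows that
$$0\le g_j\le4s_j,\qquad 0\le\Psi_{J+1}\le\varepsilon. \tag{1}$$

### 3.2 Validity of Sharing Tails Across Payments

Consider a partition of the grid into intervals, called *blocks*. Call it *$j$-admissible* if
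$$\Psi_j(c,\nu)-\Psi_j(b,\nu)\le\frac{\Delta(c,\nu)+\varepsilon}{2\Lambda} \tag{2}$$
for every $\nu\in\mathcal V$ and every grid payment $c$, where $b$ is the largest payment in the block of $c$. Let $\beta_j$ be the smallest number of blocks in such a partition, and define
$$Q=\max_{0\le j\le J}2^j\beta_j .$$
Singletons are always admissible, so $Q\le2S(K+1)$. Additive degradation gives a better bound.

**Proposition 2 (Number of blocks).** *Under Assumptions 1 and 2,*
$$Q\le C\Lambda^2\big(K+S\sqrt{dK}\big).$$
*If the profile is also bounded, then $Q\le C\Lambda^2\min\{K+S\sqrt d,\ S\sqrt{d/\varepsilon}\}$.*

*Proof sketch.* By Proposition 1, only about $dS^2/4^j$ increments can move a margin by more than $2^j$. We cut the grid at each of them.

Smaller increments need a separate argument. A nearly optimal predictor must place enough margins near zero, since otherwise shrinking it would reduce its loss. On those margins the logistic loss is curved. As a result, a small increment changes the full loss about $2^j$ times more than it changes the $j$th tail. The change in the full loss is in turn limited by the gap and the difference in payments, so about $K/2^j$ further cuts suffice. Appendix C contains the full proof. ∎

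### 3.3 Descending Multiscale Sweep Algorithm

Let $\mathcal V_0\subset\mathcal V$ be an $(\varepsilon/3)$-net of size at most $(1+6S/\varepsilon)^d\le T^{3d}$. The algorithm works in *sweeps*, each of which moves down the grid with a fixed loss threshold $\tau$.

Suppose the current sweep has lasted $n$ rounds. For $1\le m\le n$, let $\widehat g_j(m,\nu)$ be the average of $g_j((2Y_u-1)\widehat X_u^\top\nu)$ over the last $m$ rounds $u$. Set $\widehat g_j(0,\nu)=0$. Define the widths and the index
$$w_j(m,\eta)=\frac{8d\Lambda s_j}{\eta\max\{m,1\}},\qquad
I(\nu)=\max\ \frac1{1+\eta}\sum_{j=0}^J\big[\widehat g_j(n_j,\nu)-w_j(n_j,\eta)\big].$$
The maximum is over integers $0\le n_0\le\dots\le n_J\le n$ and over $\eta=r\varepsilon/4$ with $r\in\{1,\dots,\lfloor1/\varepsilon\rfloor\}$. The mean of a single band need not be monotone in the payment. Nevertheless, the ordering of the windows makes $I(\nu)$ a lower confidence bound on the prediction loss at the current payment.

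**Algorithm 1: Descending Multiscale Sweep**

For $\tau=\varepsilon,2\varepsilon,3\varepsilon,\dots$, do the following, stopping as soon as $T$ rounds have been played.

1. Discard all stored observations and set $c=1$.
2. While some $\nu\in\mathcal V_0$ satisfies $I(\nu)+\lambda c\le\tau$, play $(c,\nu)$ for one round and update $I$.
3. If $c>0$, lower $c$ by $1/K$ and return to step 2. Otherwise end the sweep.

The algorithm does not need to know the blocks. Appendix D proves the following guarantee.

**Proposition 3 (Regret in terms of blocks).** *For a convex ordered profile satisfying Assumption 1, Algorithm 1 has*
$$\mathrm{Reg}_T\le11\varepsilon T+Cd\Lambda^5Q/\varepsilon .$$

If a choice below gives $\varepsilon>1/10$, we instead play $(0,0)$ throughout, at regret at most $7\varepsilon T$.

**Theorem 4 (Regret bound of Algorithm 1).** *Under Assumptions 1 and 2, with $\varepsilon$ equal to the bracketed expression divided by $T$,*
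$$\mathrm{Reg}_T\le C(\log T)^7\Big[(d\lambda)^{1/3}T^{2/3}+d^{3/5}\lambda^{1/5}S^{2/5}T^{3/5}+\sqrt{dST}\Big].$$

*Proof.* Apply Proposition 3. If $K=1$, then $Q\le4S$, and $dS/\varepsilon\le\varepsilon T$. Otherwise $K\le2\lambda/\varepsilon$, and Proposition 2 gives
$$dQ/\varepsilon\lesssim\Lambda^2\big(d\lambda\varepsilon^{-2}+d^{3/2}S\lambda^{1/2}\varepsilon^{-3/2}\big).$$
Each term in parentheses is at most $\varepsilon T$. ∎

When $\lambda\ge\sqrt{S/T}$, the second term in Theorem 4 dominates the third. The next theorem then matches the bound in $\lambda$, $S$ and $T$.

**Theorem 5 (Minimax lower bound in unknown-profile setting).** *Let $d\ge1$ and $\sqrt{S/T}\le\lambda\le1$. For every randomized algorithm, some instance satisfying Assumptions 1 and 2 has*
$$\mathrm{Reg}_T\gtrsim\lambda^{1/3}T^{2/3}+\lambda^{1/5}S^{2/5}T^{3/5}.$$

*Proof sketch.* For the second term, take $K$ independent increments, each of which occasionally moves the margin by about $s$. Sub-Gaussianity permits $s\approx S/\sqrt K$. Choose their probabilities so that each costs about $\lambda/K$ in loss, and price their removal so that all noise levels tie. In a hidden alternative, one increment is removed at a discount. Testing one location takes about $sK^2/\lambda^2$ rounds, so the search fails when $sK^3\gtrsim\lambda^2T$. This gives $K\approx(\lambda^2T/S)^{2/5}$ and regret of order $\lambda T/K$. Appendix E contains the full proof. ∎

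**Remark 6.** All our lower bounds hold even if round $t$ is charged only $L^\star(c_t)$. The difficulty therefore lies in choosing the payment. The bounds concern linear scores, as in the protocol of Kim et al. We make no claim about improper learners, such as those that clip their predictions.

## 4 Extension to Other Noise Profiles

We next strengthen and weaken the assumptions to see which of them determine the rate.

**Theorem 7 (Minimax rates for other profiles).** *Fix $d\ge1$, let $\lambda=1$, and suppose Assumption 1 holds.*

*(a) For unknown bounded profiles satisfying Assumption 2, the minimax regret is*
$$\widetilde\Theta\big(\min\{T^{2/3},S^{2/5}T^{3/5}\}+\sqrt{ST}\big).$$

*(b) For unknown convex ordered profiles, it is $\widetilde\Theta(S^{1/3}T^{2/3})$, whether or not they are required to be bounded.*

*(c) In the known-profile setting, it is $\widetilde\Theta(\sqrt{ST})$ once $S$ exceeds a universal constant.*

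The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

**Remark 8.** At constant radius, part (a) improves the horizon exponent from $2/3$ to $3/5$. The $T^{2/3}$ lower bound of Kim et al., which uses Gaussian noise, therefore has no counterpart for bounded additive noise. By part (b), boundedness alone does not give this improvement.

## 5 Conclusion

We determined the minimax regret of paid logistic regression jointly in the horizon and the predictor radius, up to logarithmic factors in fixed dimension. Additive degradation helps even when the increments are unknown, because it limits the number of payments at which the tail of the loss can change.

Two questions remain open. We have not determined the optimal dependence on $d$. Also, Algorithm 1 searches a net of size exponential in $d$, and we do not know whether an efficient algorithm attains the same rates.

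# Appendix

## A Related Work

**Learning with paid features.** Merlis et al. (2026) introduced the squared-loss model, and Kim et al. (2026) introduced the logistic model and Assumption 2. To our knowledge, the latter paper has the best previous bounds for our problem. We borrow its ideas of playing the largest plausible payment and, for known increments, of simulating cheaper observations. Our lower bounds follow the templates of both papers: a hidden improvement among tied payments, as in Kleinberg (2004), and a two-point test for known profiles. The noise laws placed in these templates are new.

**The radius in logistic regression.** Without payments, Hazan et al. (2014) proved regret $\Omega(\sqrt{ST})$ for proper learners when $d\ge2$ and $T=O(e^S)$. Our constructions share their use of rare examples with large loss. Foster et al. (2018) obtained logarithmic dependence on the radius by improper prediction. Lemma 9(a) is a form of the self-concordance inequality of Bach (2010).

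**Structured bandits and multiscale estimation.** Bacchiocchi et al. (2025) obtain regret $\widetilde O(\sqrt{nT})$ for bounded rewards with $n$ monotone jumps. In our problem, the effective number of jumps depends on the size of the loss and has to be derived from the noise model. Truncation is standard for heavy-tailed bandits (Bubeck et al., 2013). Estimating a telescoping sum with unequal sample sizes is the idea of multilevel Monte Carlo (Giles, 2008).

**Components of light-tailed laws.** Proposition 1 is an elementary quantitative relative of the classical fact that a sub-Gaussian infinitely divisible law is Gaussian (see Sato, 1999, Section 26).

## B Proof of Proposition 1

Let $\kappa_c(u)=\log\mathbb Ee^{u^\top N(c)}\in[0,\|u\|^2/2]$. By independence, $\kappa_c-\kappa_b$ is the log moment generating function of $\xi_{c,b}$. It is therefore convex, and it is nonnegative by Jensen's inequality. In particular, $\kappa_c(u)$ is nonincreasing in $c$, so the functions $f_i=\kappa_{c_i}-\kappa_{b_i}$ satisfy $\sum_if_i\le\kappa_0$.

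The hypothesis gives $f_i(ve_i)\ge vr-\alpha$ for $v\ge0$. Let $G\sim\mathcal N(0,I_d)$ and $t\ge\alpha/r$. Jensen's inequality conditional on $e_i^\top G$ yields
$$\mathbb Ef_i(tG)\ge\mathbb Ef_i\big(t(e_i^\top G)e_i\big)\ge\mathbb P(e_i^\top G\ge1)(tr-\alpha)\ge\frac{tr-\alpha}7 .$$
Hence $m(tr-\alpha)\le7\,\mathbb E\kappa_0(tG)\le7t^2d/2$. Taking $t=2\alpha/r$ proves the first claim.

For a bounded profile, $\kappa_0(u)\le\|u\|$, so $m(tr-\alpha)\le7t\sqrt d$. Letting $t\to\infty$ proves the second claim. ∎

## C Proof of Proposition 2

We use the elementary inequalities of Lemma 9, proved at the end of this appendix. For $j=0$, singletons give $\beta_0\le K+1$. Now fix $1\le j\le J$, and write $h=2^j$ and $s=s_j=20\Lambda h$. Let $F(c)=\min_{\nu\in\mathcal V}\Psi_0(c,\nu)$, a nonincreasing function with values in $[0,\log2]$.

**Construction of the blocks.** Scan the grid downward. Continue the block with largest payment $b$ as long as the current payment $c$ satisfies all of the following:

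1. $\lambda(b-c)\le h\varepsilon$;
2. $F(c)+\varepsilon\le\big(1+\frac1{4\Lambda}\big)(F(b)+\varepsilon)$;
3. $\mathbb P(|\nu^\top\xi_{c,b}|>h)\le e^{-\Lambda}$ for every $\nu\in\mathcal V$.

The first $c$ that violates a condition starts a new block. The intervals $[c,b]$ arising from these violations have disjoint interiors.

Condition 1 fails at most $K/h$ times. Condition 2 fails at most $\Lambda^2$ times, because $F+\varepsilon\in[1/T,1]$. If condition 3 fails, some unit vector $e$ has $\mathbb P(e^\top\xi_{c,b}>h/S)\ge\frac12e^{-\Lambda}\ge e^{-2\Lambda}$. By Proposition 1, the number of such failures is at most
$$\min\{K,\ 28d\Lambda S^2/h^2\}\le6S\sqrt{dK\Lambda}/h .$$
For a bounded profile it is at most $7S\sqrt d/h$. Multiplying these counts by $h\le2S$ gives the bounds $C\Lambda^2(K+S\sqrt{dK})$ and $C\Lambda^2(K+S\sqrt d)$, once we verify (2).

**Admissibility.** Fix $c\le b$ satisfying conditions 1–3, and fix $\nu\in\mathcal V$. Put $M=M(b,\nu)$ and $Z=(2Y-1)\nu^\top\xi_{c,b}$. Then $M(c,\nu)\overset d=M+Z$ and $\mathbb E[Z\mid M]=0$. Moreover, $|Z|$ is independent of $M$. Write
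$$\Delta=\Delta(c,\nu),\qquad A=\mathbb E\phi(M),\qquad \Gamma=\mathbb E\phi''(M),\qquad V=\mathbb E\big[Z^2\mathbf 1\{|Z|\le h\}\big]\le h^2 .$$

First, $L(b,\nu)\ge L^\star$ and condition 1 give $\Psi_0(c,\nu)-\Psi_0(b,\nu)\le\Delta+h\varepsilon$. By Lemma 9(a), this difference is at least $\frac13\Gamma\,\mathbb E\rho(Z)\ge\Gamma V/(3h)$. Therefore
$$\Gamma V\le3h^2(\Delta+\varepsilon). \tag{3}$$

Second, the shrunken predictor $(1-1/\Lambda)\nu$ lies in $\mathcal V$, so its prediction loss at $b$ is at least $F(b)$. Taking expectations in Lemma 9(b) and using $e^{-\Lambda}\le\varepsilon$ gives
$$A\le2\Lambda\big(A-F(b)\big)+22\Lambda(\Gamma+\varepsilon).$$
We also have $F(b)\le A\le\Psi_0(c,\nu)\le F(c)+\Delta$. Condition 2 thus implies $A-F(b)\le\Delta+(A+\varepsilon)/(4\Lambda)$. Substituting and rearranging,
$$A\le45\Lambda(\Delta+\varepsilon+\Gamma). \tag{4}$$

Third, consider the remainder $\psi_j(m+z)-\psi_j(m)-\psi_j'(m)z$. It is always at most $|z|$. For $|z|\le h$, it is at most $\frac{z^2}{2s}\mathbf 1\{m\le-s/2\}$, because $\psi_j'$ is $(1/s)$-Lipschitz and $\psi_j$ vanishes on $[-s,\infty)$. Markov's inequality gives $\mathbb P(M\le-s/2)\le2A/s$. Also, $\mathbb EZ^2\le\mathbb E(\nu^\top N(c))^2\le S^2$. By condition 3 and the Cauchy–Schwarz inequality,
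$$\Psi_j(c,\nu)-\Psi_j(b,\nu)\le\frac{AV}{s^2}+\mathbb E\big[|Z|\mathbf 1\{|Z|>h\}\big]\le\frac{AV}{s^2}+Se^{-\Lambda/2}. \tag{5}$$

Equations (3) and (4) give $AV\le180\Lambda h^2(\Delta+\varepsilon)$. The first term in (5) is therefore at most $9(\Delta+\varepsilon)/(20\Lambda)$. The second is at most $T^{-4}\le\varepsilon/(20\Lambda)$. This proves (2).

**The remaining bound for bounded profiles.** Fix $0\le j\le J$ and $h=2^j$. This time, continue a block as long as every $\nu\in\mathcal V$ satisfies $|\nu^\top\xi_{c,b}|\le h\sqrt{\varepsilon/\Lambda}$ almost surely. By Proposition 1, there are at most $1+7S\sqrt{d\Lambda/\varepsilon}/h$ blocks.

For $j=0$, Lemma 9(a) bounds the left side of (2) by $\varepsilon/(8\Lambda)$. For $j\ge1$, the first inequality in (5), which does not use conditions 1–3, bounds it by $A\varepsilon/(400\Lambda^3)$. Since $A\le1+\Delta$, inequality (2) holds in both cases. Hence $Q\le2S+7S\sqrt{d\Lambda/\varepsilon}$. ∎

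### C.1 Supporting Lemma

**Lemma 9.** *For all real $m$ and $z$:*

*(a) $\frac13\phi''(m)\rho(z)\le\phi(m+z)-\phi(m)-\phi'(m)z\le\min\{z^2/8,|z|\}$.*

*(b) With $m'=(1-1/\Lambda)m$,*
$$\phi(m)\le2\Lambda\big[\phi(m)-\phi(m')\big]+22\Lambda\big(\phi''(m)+e^{-\Lambda}\big).$$

*Moreover, (1) holds under Assumption 1.*

*Proof.* (a) The upper bound follows from $\phi''\le1/4$ and $-1\le\phi'\le0$. Since $|\phi'''|\le\phi''$, we have $\phi''(m+u)\ge e^{-|u|}\phi''(m)$. Integrating twice bounds the remainder below by $\phi''(m)(e^{-|z|}-1+|z|)\ge\phi''(m)\rho(z)/3$.

(b) We use $e^{-|m|}\le4\phi''(m)$. For $m\le0$, we have $\phi(m)\le|m|+4\phi''(m)$. Also, $\phi(m)-\phi(m')\ge|m|/(2\Lambda)$, because $\phi'\le-1/2$ on the negative axis. These two facts give the claim. For $m>0$, we have $m'\ge\min\{m,\Lambda\}-1$, and so
$$\phi(m)-2\Lambda[\phi(m)-\phi(m')]\le2\Lambda e^{-m'}\le2e\Lambda\big(4\phi''(m)+e^{-\Lambda}\big).$$

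For (1), let $m_-=\max\{-m,0\}$. We have $m_-\le\phi(m)\le m_-+\log2$, and $m_--\frac32s_j\le\psi_j(m)\le m_-$ for $j\ge1$. Convexity and $\psi(0)=0$ give $\psi_{j+1}\le\psi_j$ for $j\ge1$. Together these prove $0\le g_j\le4s_j$.

Finally, $\psi_{J+1}(m)\le(|m|-s_{J+1})_+\le Se^{(|m|-s_{J+1})/S}$, and Assumption 1 gives $\mathbb Ee^{|M(c,\nu)|/S}\le2e^2$. Hence $\Psi_{J+1}\le2e^2Se^{-40\Lambda}\le\varepsilon$. ∎

## D Proofs of Proposition 3 and the Upper Bounds in Theorem 7

### D.1 Proof of Proposition 3

Consider any moment of a sweep, with current payment $c$, and fix $\nu\in\mathcal V_0$. Let $\overline\Psi_j(m)$ be the average of $\Psi_j(c_u,\nu)$ over the last $m$ rounds, with $\overline\Psi_j(0)=\Psi_j(c,\nu)$. Payments never increase during a sweep, so $\overline\Psi_j(m)$ is nonincreasing in $m$. Put $\overline g_j=\overline\Psi_j-\overline\Psi_{j+1}$.

**Concentration.** If $U\in[0,1]$ has conditional mean $v$ and $0<\eta\le1$, then $e^{\pm\eta(U-v)-\eta^2v}$ has conditional mean at most one. Apply this successively to the variables $g_j/(4s_j)$ in a fixed interval of rounds. By Markov's inequality, each side of
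$$|\widehat g_j(m,\nu)-\overline g_j(m)|\le\eta\,\overline g_j(m)+w_j(m,\eta) \tag{6}$$
fails with probability at most $e^{-2d\Lambda}=T^{-20d}$. For $m=0$, (6) holds by (1).

There are at most $2T^{3d+4}$ choices of the side, the interval, $j$, $\eta$ and $\nu$. Thus (6) holds for all of them with probability at least $1-T^{-2}$. Assumption 1 gives $\mathbb E|u^\top(X+N(c))|\le3\|u\|$, so every gap is at most $5T$. The failure event therefore contributes at most $5$ to the regret. From now on we assume (6).

**Optimism.** For $n_0\le\dots\le n_J$, rearranging the sum gives
$$\sum_{j=0}^J\overline g_j(n_j)=\overline\Psi_0(n_0)-\sum_{j=1}^J\big[\overline\Psi_j(n_{j-1})-\overline\Psi_j(n_j)\big]-\overline\Psi_{J+1}(n_J). \tag{7}$$
Every subtracted term is nonnegative, so the sum is at most $\Psi_0(c,\nu)$. By (6), it follows that $I(\nu)+\lambda c\le L(c,\nu)$.

Rounding a payment up to the grid costs at most $\varepsilon$, and so does rounding a predictor to the net. Hence some pair $(c^\circ,\nu^\circ)$ from the grid and the net has loss at most $L^\star+2\varepsilon$. Let $\overline\tau$ be the first threshold that is at least $L^\star+2\varepsilon$. Then $\overline\tau<L^\star+3\varepsilon<1$. The sweep with threshold $\overline\tau$ never moves below $c^\circ$, so no later sweep occurs.

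We may therefore label the sweeps by integers $1\le r\le1/\varepsilon$, where sweep $r$ has threshold
$$\tau=\overline\tau-(r-1)\varepsilon\le L^\star+4\varepsilon-r\varepsilon. \tag{8}$$

**Regret of one round.** Choose a smallest admissible partition at each level. Let $\mathcal P_j$ be the common refinement of those at levels $j,\dots,J$. By monotonicity, refinement preserves (2), so $\mathcal P_j$ is $j$-admissible. Also, $|\mathcal P_j|\le\sum_{i\ge j}\beta_i\le2^{1-j}Q$.

Suppose $(c,\nu)$ is played in sweep $r$, and write $\Delta=\Delta(c,\nu)$. Let $n_j$ count the earlier rounds of this sweep spent in the block of $\mathcal P_j$ containing $c$. These are the last $n_j$ rounds, and $n_0\le\dots\le n_J$.

If $b_j$ is the largest payment in that block, then $\overline\Psi_j(n_j)\ge\Psi_j(b_j,\nu)$. In addition, $\overline\Psi_j(m)\le\Psi_j(c,\nu)$ for every $m$. Equations (7), (2) and (1), together with $J+1\le\Lambda$, give
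$$\sum_j\overline g_j(n_j)\ge\Psi_0(c,\nu)-\frac{\Delta+\varepsilon}2-\varepsilon .$$

Take $\eta=r\varepsilon/4\le1/4$ and $w=\sum_jw_j(n_j,\eta)$. Since $I(\nu)+\lambda c\le\tau\le1$, inequality (6) gives
$$\sum_j\overline g_j(n_j)\le\frac{(1+\eta)(\tau-\lambda c)+2w}{1-\eta}\le\tau-\lambda c+4\eta+3w .$$
Combining the last two displays with (8) yields
$$\Delta\le11\varepsilon+6w .$$

**Summation.** Within a sweep, the values $1/\max\{n_j,1\}$ sum to at most $|\mathcal P_j|(2+\log T)$. Since $s_j|\mathcal P_j|\le40\Lambda Q$, the values $6w$ in sweep $r$ sum to at most $Cd\Lambda^4Q/(r\varepsilon)$. Summing over $r\le T$ completes the proof. ∎

### D.2 Upper bounds in Theorem 7

For (a), apply Propositions 2 and 3. The choice $\varepsilon=(S/T)^{2/5}$ gives $\widetilde O(S^{2/5}T^{3/5})$. The choice $\varepsilon=T^{-1/3}+\sqrt{S/T}$ gives $\widetilde O(T^{2/3}+\sqrt{ST})$. Use whichever bound is smaller.

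For (b), use $Q\le2S(K+1)$ and $\varepsilon=(S/T)^{1/3}$.

For (c), modify step 3 of Algorithm 1. When lowering the payment from $b$ to $c$, add an independent copy of $\xi_{c,b}$ to each stored feature. For the analysis, draw all the increments for a round at the end of that round.

Given the past, on the event $c_u\ge c$, the observation of round $u$ degraded to $c$ has the law of $(X+N(c),Y)$. For each grid point $c$, apply the concentration argument to its bands multiplied by $\mathbf 1\{c_u\ge c\}$. The extra factor $K+1\le2T$ in the union bound is harmless.

The proof of Proposition 3 now holds with $\overline\Psi_j(m)=\Psi_j(c,\nu)$ for all $m$. The brackets in (7) vanish, so one block suffices at every level, and $Q$ is replaced by $2S$. Taking $\varepsilon=\sqrt{S/T}$ proves the bound. ∎

## E Proof of Lower Bounds

All constructions are one-dimensional, and they extend to any $d$ by appending zero coordinates. We multiply features by $S$ and divide predictors by $S$. In these units, $\mathcal V=[-1,1]$, Assumption 1 has $B=R=S$, and a bounded profile satisfies $|N(c)|\le S$.

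We take $\theta^\star=1$, and either $X=1$ or $X\sim\mathcal N(1,10^{-4})$. For a noise variable $W$ independent of $(X,Y)$, let
$$H(W)=\min_{|\nu|\le1}\mathbb E\,\phi\big((2Y-1)\nu(X+W)\big).$$
Throughout, $\gamma=1/300$.

### E.1 Loss increments and a testing lemma

**Lemma 10 (Cost of an increment).** *There is a universal $a_0>0$ with the following property. Let $(W,\xi)$ be independent of $(X,Y)$, with $\mathbb E[\xi\mid W]=0$ and $\mathbb E|W+\xi|\le1/100$. Then*
$$a_0\,\mathbb E\big[\rho(\xi)\mathbf 1\{|W|\le1\}\big]\le H(W+\xi)-H(W)\le\mathbb E\rho(\xi).$$

*Proof.* The upper bound follows by applying Lemma 9(a) at the minimizer for $W$.

For the lower bound, let $\nu$ be the minimizer for $W+\xi$. The binary entropy of $\mu(x)$ is $1$-Lipschitz in $x$ and is below $0.59$ at $x=1$. Since $\mathbb E|X-1|\le1/100$, evaluating the predictor $1$ gives $H(W+\xi)\le0.61$. On the other hand, $\phi$ is $1$-Lipschitz, so $H(W+\xi)\ge\log2-1.02|\nu|$. Thus $|\nu|\ge1/13$. By Lemma 9(a) and the evenness of $\phi''$,
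$$H(W+\xi)-H(W)\ge\tfrac13\,\mathbb E\big[\phi''(\nu(X+W))\,\rho(\nu\xi)\big].$$
Restrict the expectation to $|X|\le2$ and $|W|\le1$, where the first factor is at least $\phi''(3)$. The claim follows from $\rho(\nu\xi)\ge\rho(\xi)/169$ and $\mathbb P(|X|\le2)\ge0.99$. ∎

**Lemma 11 (A hidden discount).** *Let $K\ge4$, let $W_0,\dots,W_K$ be noise variables, and let $P_k$ be the law of $(X+W_k,Y)$. Suppose $H(W_K)-H(W_0)\le\lambda$ and, for $1\le k\le K$,*
$$H(W_k)-H(W_{k-1})\ge\delta>0,\qquad \mathrm{KL}(P_k\|P_{k-1})\le\frac K{8T}.$$
*Then every algorithm has regret at least $\delta T/2$ on some profile $N(c)=W_{k(c)}$ with $k(\cdot)$ nonincreasing.*

*Proof.* Put $b_k=(H(W_K)-H(W_k))/\lambda$, so that $0=b_K<\dots<b_0\le1$. The baseline profile uses $W_k$ on $A_k=[b_k,b_{k-1})$ and $W_0$ on $[b_0,1]$. It has $L^\star(c)\ge H(W_K)$ for every $c$.

Alternative $k$ differs only by using $W_{k-1}$ on $A_k$. It has $L^\star(b_k)\le H(W_K)-\delta$, so each round outside $A_k$ has gap at least $\delta$.

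Choose $k$ such that, under the baseline, $A_k$ is played at most $T/K$ times in expectation. By the chain rule, the KL divergence from the baseline transcript to that of alternative $k$ is at most $1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Under alternative $k$, the expected number of rounds in $A_k$ is therefore at most $T/K+T/4\le T/2$. ∎

We mostly apply the lemmas to $W_k=W_0+\xi_1+\dots+\xi_k$, with independent mean-zero summands and identically distributed $\xi_i$. All the resulting profiles satisfy Assumption 2. Suppose that
$$\mathbb E|W_K|\le\frac1{100},\qquad K\,\mathbb E\rho(\xi_1)\le\lambda,\qquad \chi^2(P_1\|P_0)\le\frac K{8T}. \tag{9}$$
Jensen's inequality gives $\mathbb E|W_k|\le1/100$, and hence $\mathbb P(|W_k|\le1)\ge1/2$, for every $k$. Adding independent noise cannot increase a KL divergence, so
$$\mathrm{KL}(P_k\|P_{k-1})\le\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0).$$
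Lemmas 10 and 11 then give a profile on which
$$\mathrm{Reg}_T\ge\frac{a_0}4\,T\,\mathbb E\rho(\xi_1). \tag{10}$$

### E.2 Proof of Theorem 5

**Small increments.** Let $X\sim\mathcal N(1,10^{-4})$ and $W_0=0$. For an integer $4\le K\le8(\lambda^2T)^{1/3}$, let the $\xi_i$ be uniform on $\{-h,h\}$, where
$$h=\gamma_1(K/T)^{1/4}$$
and $\gamma_1$ is a small universal constant. Then $Kh^2\le23\gamma_1^2\lambda\le10^{-4}\lambda$. This gives Assumption 1 and the first two conditions in (9).

The density $f(x,y)$ of $P_0$ is the density of $X$ multiplied by $\mu((2y-1)x)$. It satisfies $|\partial_x\log f|\le C(1+|x|)$ and $|\partial_x^2\log f|\le C$. Consequently,
$$|\partial_x^2f(x+u,y)|\le Ce^{C|x|}f(x,y)\qquad\text{for }|u|\le1 .$$
The density of $P_1$ is $\frac12[f(x+h,y)+f(x-h,y)]$. By Taylor's theorem, its ratio to $f$ is within $Ch^2e^{C|x|}$ of one. Thus $\chi^2(P_1\|P_0)\le Ch^4\le K/(8T)$ when $\gamma_1$ is small enough. By (10),
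$$\mathrm{Reg}_T\gtrsim h^2T\gtrsim\sqrt{KT}. \tag{11}$$
Since $\lambda^2T\ge1$, we may take $K=4\lceil(\lambda^2T)^{1/3}\rceil$. This gives the term $\lambda^{1/3}T^{2/3}$.

**Rare large increments.** Now set
$$K=4\big\lceil(\lambda^2T/S)^{2/5}\big\rceil\le8(\lambda^2T/S)^{2/5},\qquad s=\frac S{\sqrt{K+2}} .$$
If $s<1$, then $S\lesssim(\lambda^2T)^{1/6}$, and the second term of the theorem is at most a constant times the first. We may therefore assume $s\ge1$.

Let $X=1$, $q=\gamma/s$ and $p=\gamma\lambda/(Ks)$. With $\delta_0$ the point mass at zero, take
$$W_0\sim(1-q)\delta_0+q\,\mathcal N(0,2s^2),\qquad \xi_i\sim(1-p)\delta_0+p\,\mathcal N(0,s^2).$$
For every $k\le K$, we have $\mathbb Ee^{uW_k}\le e^{(K+2)s^2u^2/2}=e^{S^2u^2/2}$, so Assumption 1 holds. Also,
$$\mathbb E|W_K|\le\sqrt2\,qs+Kps\le\frac1{100},\qquad ps\lesssim\mathbb E\rho(\xi_1)\le ps=\frac{\gamma\lambda}K ,$$
where the lower bound on $\mathbb E\rho(\xi_1)$ uses $s\ge1$.

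It remains to bound the divergence. The label is independent of the observed feature, so only the noise laws matter. The law of $W_1$ is a mixture of the law of $W_0$, with weight $1-p$, and the law
$$(1-q)\,\mathcal N(0,s^2)+q\,\mathcal N(0,3s^2),$$
with weight $p$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$. For $v<2w$,
$$\int\frac{\varphi_v^2}{\varphi_w}=\frac w{\sqrt{v(2w-v)}} .$$
This equals $2/\sqrt3$ when $w=2s^2$ and $v\in\{s^2,3s^2\}$. By convexity of the square,
$$\chi^2(P_1\|P_0)\le p^2\int\frac{\big((1-q)\varphi_{s^2}+q\varphi_{3s^2}\big)^2}{q\,\varphi_{2s^2}}\le\frac{2p^2}q=\frac{2\gamma\lambda^2\sqrt{K+2}}{K^2S}\le\frac K{8T}.$$
The last step uses $K^{5/2}\ge\lambda^2T/S$. Thus (9) holds, and (10) gives
$$\mathrm{Reg}_T\gtrsim\frac{\lambda T}K\gtrsim\lambda^{1/5}S^{2/5}T^{3/5}.$$
Taking the better of the two constructions proves the theorem. ∎

### E.3 Lower bounds in Theorem 7

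For $q\in[0,1]$, let $W(q,s)=s\sigma\mathbf 1\{U\le q\}$, where $\sigma$ is a uniform sign and $U$ is an independent uniform variable on $[0,1]$.

The difference $W(q+p,s)-W(q,s)$ has mean zero given $W(q,s)$, and it is nonzero only when $W(q,s)=0$. These variables therefore increase with $q$ in convex order. If $s\ge1$, $q>0$ and $(q+p)s\le1/100$, then Lemma 10 and the $\chi^2$ bound for Bernoulli laws give
$$a_0ps\le H(W(q+p,s))-H(W(q,s))\le ps,\qquad \mathrm{KL}\big(W(q+p,s)\,\|\,W(q,s)\big)\le\frac{2p^2}q. \tag{12}$$

**Part (b).** Take $X=1$, $K=4\lceil(T/S)^{1/3}\rceil$, $q=\gamma/S$, $p=q/K$ and $W_k=W(q+kp,S)$. All the resulting profiles are bounded and convex ordered. By (12), Lemma 11 applies with $\delta=a_0\gamma/K$, since
$$\frac{2p^2}q=\frac{2\gamma}{K^2S}\le\frac K{8T}.$$
Hence $\mathrm{Reg}_T\gtrsim T/K\gtrsim S^{1/3}T^{2/3}$.

**Part (c).** Assume that $s=S/2\ge\max\{1,6/a_0\}$. Take $X=1$, $q=\gamma/s$ and $p=\gamma/\sqrt{sT}\le q$. For $i\in\{0,1\}$, let $W_i=W(q+ip,s)$. Let $\xi$ be an independent uniform element of $\{-s,s\}$.

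Instance $i$ has noise $W_i+\xi$ at payments below a value $b$, chosen shortly, and noise $W_i$ at all other payments. Both profiles are bounded and have the same increments, which are given to the learner.

Each label has probability at least $1/4$, so a score $z$ has expected loss at least $|z|/4$. Since $\mathbb E|1+W_0+\xi|\ge s$, the optimal predictor for $W_0+\xi$ satisfies $|\nu|\le4\log2/s\le3/s$. Using this predictor with noise $W_1+\xi$ gives
$$H(W_1+\xi)-H(W_0+\xi)\le|\nu|\,\mathbb E|W_1-W_0|\le3p\le a_0ps/2 .$$
Put $D_i=H(W_i+\xi)-H(W_i)\in[0,\log2]$. By (12), $D_0-D_1\ge a_0ps/2$. Set $b=(D_0+D_1)/2\in(0,1)$.

In instance $0$, every payment below $b$ has gap at least $a_0ps/4$. In instance $1$, the same is true of every payment at least $b$. By (12) and data processing, the two transcripts have KL divergence at most $2Tp^2/q=2\gamma$, and hence total variation distance at most $1/4$. The expected numbers of rounds on the wrong side of $b$ in the two instances therefore sum to at least $3T/4$. One of the instances has
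$$\mathrm{Reg}_T\gtrsim psT\gtrsim\sqrt{ST}.$$

**Part (a).** In the small-increment construction of Appendix E.2, take
$$K=4\big\lceil\min\{T^{1/3},\,S^{4/5}T^{1/5}\}\big\rceil .$$
Then $|W_k|\le Kh=\gamma_1K^{5/4}T^{-1/4}\le14\gamma_1S\le S$, so the profiles are bounded. Equation (11) gives
$$\mathrm{Reg}_T\gtrsim\min\{T^{2/3},\,S^{2/5}T^{3/5}\}.$$
The instances of part (c) are also bounded and satisfy Assumption 2, so they supply the term $\sqrt{ST}$ when $S$ exceeds a universal constant. For smaller $S$, that term is at most a constant times the bound just displayed. ∎
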